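\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eop}{\mathbb{E}}
\newcommand{\Supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Lower Bounds for Atom-by-Atom Martingale Transport]{Lower Bounds for Atom-by-Atom Constructions of Martingale Transport Plans with Several Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For one asset and discrete marginals $\mu\le_c\nu$, the algorithm of B\"auerle and Schmithals builds a martingale transport plan by treating the atoms of $\mu$ one at a time, without looking ahead and without revisions. We determine what such algorithms lose for several assets. Let $\nu$ have at most $M$ atoms. For two assets and any order of the atoms which is fixed independently of $\nu$, every algorithm, even a randomized one, exceeds some mass of $\nu$ by a factor of at least $(\frac12-o(1))\log_2M$ in the worst case. For three assets, an algorithm which works from left to right and never exceeds $\nu$ transports in the worst case a mass of at most $(2+o(1))/\log_2M$. For six assets a logarithmic factor is unavoidable even for deterministic algorithms which know $\nu$ and choose their order adaptively. These three bounds are sharp up to constants, since the factor $(1+o(1))\ln M$ can be achieved in every dimension and for every order.
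\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} martingale optimal transport; convex order; left-monotone transport plan; shadow measure; greedy algorithm; lower bound}

\section{Introduction}
Model-independent finance, which goes back to \cite{H}, asks for the range of prices of an exotic option over all models that reproduce the observed prices of European options. When these prices determine the laws $\mu$ and $\nu$ of the underlying at two dates, the models are the martingale transport plans from $\mu$ to $\nu$, see \cite{BHP}.

For a single asset one of these plans is particularly tractable. The left-monotone plan of \cite{BJ} is optimal for payoffs with the martingale Spence Mirrlees property, see \cite{HT}, and it has been constructed for marginals with atoms in \cite{HN}. For discrete marginals B\"auerle and Schmithals \cite{BS} compute it by an elementary algorithm. The smallest atom of $\mu$ is sent to the nearest atoms of $\nu$ which still carry mass, and the procedure is repeated with what remains. No decision is revised and no decision uses the later atoms of $\mu$. The algorithm never gets stuck, because the remaining masses stay in convex order. By the theory of shadow measures \cite{BJ,BJ2} the same is true for any other order of the atoms.

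For $d\ge2$ assets the structure of martingale transport plans is more involved \cite{DT,GKL}, and stability in the marginals fails \cite{BrJ}. One may still hope that a suitable replacement for the ``nearest atoms'' gives a similar algorithm, at least if a bounded calibration error is tolerated. In this paper we test this hope against all rules at once. We keep the first marginal and the martingale condition exact and measure the error by the \emph{overload}. This is the largest factor by which the resulting model overprices a non-negative European claim at the second date. In the worst case over marginals where $\nu$ has at most $M$ atoms we obtain the following.
\begin{enumerate}
\item For $d\ge2$ and every order of the atoms which is fixed independently of $\nu$, the best possible overload lies between $(\frac12-o(1))\log_2M\approx0.72\ln M$ and $(1+o(1))\ln M$. Randomizing the transport does not help.
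\item For $d\ge3$, the largest mass which can be transported from left to right without any overload is of order $1/\ln M$.
\item If a deterministic algorithm may choose its order from $\nu$ and change it after every step, the best possible overload is still of order $\ln M$ for $d\ge6$, of order at least $\ln M/\ln\ln M$ for $d\ge4$, and at least $37/36$ for $d\ge2$.
\end{enumerate}
The lower bounds concern feasibility, so no assumption on the payoff can remove them. We do not know whether an order adapted to $\nu$ gives a bounded overload for $d=2,3$.

We are not aware of earlier bounds of this kind for martingale transport. The closest results belong to load balancing, and we borrow several ideas from there. The halving argument in Section~\ref{sec:two} is that of \cite{ANR}, and the exponential potential in Section~\ref{sec:algo} comes from \cite{AAFPW}. Our notion of an algorithm and the adversary game in Section~\ref{sec:adapt} follow the priority model of \cite{BNR}. In that model a bound of order $\ln m/\ln\ln m$ for fixed orders and $m$ machines is proved in \cite{R}. In these works a job may be restricted to an arbitrary set of machines. An atom of $\mu$, in contrast, is only a weighted point in a fixed dimension and may be split in any way that preserves its barycenter. On the line this causes no loss at all. Our main construction shows that in the plane it already causes the full logarithmic loss, whichever order is prescribed.

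Section~\ref{sec:pre} contains the definitions. Sections~\ref{sec:two}, \ref{sec:three} and \ref{sec:adapt} contain the lower bounds for two assets, for three assets and for adaptive orders. The upper bounds follow in Section~\ref{sec:algo}. We close with an example in which $\nu$ has four atoms.

\section{Preliminary Results and Sequential Algorithms}\label{sec:pre}
The prices of $d$ assets at two dates have the laws
\[
\mu=\sum_{j=1}^N\omega_j\delta_{x_j},\qquad \nu=\sum_{i=1}^M\vartheta_i\delta_{y_i}
\]
on $\R^d$, where the $x_j$ are distinct, the $y_i$ are distinct and all masses are positive. We call the pairs $(x_j,\omega_j)$ the atoms of $\mu$. A \emph{martingale transport plan} is a matrix $q$ whose rows satisfy
\begin{equation}\label{eq:row}
q_{j,i}\ge0,\qquad \sum_{i=1}^Mq_{j,i}=\omega_j,\qquad \sum_{i=1}^Mq_{j,i}(y_i-x_j)=0,
\end{equation}
and whose column sums are $\vartheta_1,\dots,\vartheta_M$. We often regard a row as a measure on $\Supp(\nu)$. A plan exists if and only if $\mu\le_c\nu$, i.e.\ $\int f\,d\mu\le\int f\,d\nu$ for all convex $f$, see \cite{S}.

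\begin{definition}
A \emph{sequential algorithm} knows $\nu$ and knows that $\mu\le_c\nu$. In step $j$ it
\begin{enumerate}
\item names a total order $\prec_j$ on $\R^d\times(0,1]$,
\item is shown the $\prec_j$-first atom of $\mu$ that it has not yet seen, which we label $(x_j,\omega_j)$,
\item chooses a row $q_j$ which satisfies \eqref{eq:row}.
\end{enumerate}
Its choices are arbitrary functions of $\nu$ and of the atoms seen so far. Its \emph{overload} on $\mu$ is
\[
R=\max_{1\le i\le M}\frac1{\vartheta_i}\sum_{j=1}^Nq_{j,i}.
\]
The algorithm \emph{follows} $\prec$ if $\prec_j$ equals $\prec$ for all $j$. It works \emph{from left to right} if it follows an order in which atoms with a smaller first coordinate come earlier. A \emph{randomized} algorithm following $\prec$ is a random choice, independent of $\mu$, among the algorithms following $\prec$.
\end{definition}

We always have $R\ge1$, with equality exactly if $q$ is a martingale transport plan. Moreover $R$ is the smallest number such that $\sum_{j,i}q_{j,i}g(y_i)\le R\int g\,d\nu$ for all payoffs $g\ge0$.

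The algorithm in \cite[Section 5]{BS} works from left to right and has overload $1$. Other orders are covered by the next result.

\begin{lemma}[{\cite[Lemma 4.6 and Theorem 4.8]{BJ}}]
Let $\gamma_1,\gamma_2,\nu$ be finite measures on $\R$ with finite first moments and $\gamma_1+\gamma_2\le_c\nu$. Among the measures $\theta\le\nu$ with $\gamma_1\le_c\theta$ there is a smallest one in convex order, the shadow $S^\nu(\gamma_1)$, and $\gamma_2\le_c\nu-S^\nu(\gamma_1)$.
\end{lemma}

Hence for $d=1$ we get overload $1$ in every order by sending each atom to its shadow in the remaining part of $\nu$.

Each lower bound below is proved in one dimension $d$. It extends to all larger dimensions by appending zero coordinates.

\section{The Problem with Two Assets}\label{sec:two}
Fix a total order $\prec$ on $\R^2\times(0,1]$ and an integer $L\ge2$, and set
\[
\eps=\frac1{L^22^L},\qquad \kappa=\frac\eps2,\qquad W=2\Big(2^L+\frac1L\Big).
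\]
The idea is as follows. The measure $\nu$ has $2^L$ heavy atoms on a parabola, grouped like the leaves of a binary tree. A first group of atoms of $\mu$ needs half of these leaves, and very light auxiliary atoms of $\nu$ allow it to use either half of the tree. The next group needs half of the leaves of one of the two subtrees, and so on. The algorithm has to serve each group before it learns which subtree comes next. A reflected copy of the construction ensures that the leftover mass reveals nothing.

\subsection*{A Cantor set}
For $x,x'\in\R^2$ write $x\prec x'$ if $(x,1/W)\prec(x',1/W)$. There is a sign $\varsigma\in\{-1,1\}$ such that, with $p(t)=\varsigma\,(t,t^2-1)$, the set
\[
G=\{t\in(0,\kappa):p(t)\prec-p(t)\}
\]
is uncountable. For binary words $w$ of length at most $D=L(L+1)$ we choose open intervals $I_w$ with $G\cap I_w$ uncountable. Start with $I_\emptyset=(0,\kappa)$. The set $G\cap I_w$ has two distinct condensation points in $I_w$. Around them we take disjoint intervals $I_{w0},I_{w1}\subset I_w$ whose lengths are at most $\kappa$ times their distance.

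Let $Z$ consist of one point of $G\cap I_w$ for each word $w$ of length $D$. For any $w$ we call $Z\cap I_w$ a \emph{block} of depth $|w|$. For $s,t,t'\in Z$ we have
\begin{equation}\label{eq:sep}
|s-t|\le\kappa|t'-t|\quad\text{if some block contains $s$ and $t$ but not $t'$.}
\end{equation}
Indeed, there is then a word $w$ such that $s,t$ lie in one of $I_{w0},I_{w1}$ and $t'$ lies in the other. We order $Z$ according to the order $\prec$ of the points $p(t)$.

\subsection*{A tree adapted to the order}
For binary words $v$ with $|v|\le L$ we define blocks $B_v$ of depth $|v|(L+1)$, starting with $B_\emptyset=Z$. If $|v|=k<L$, let $Z_v$ consist of the first $2^{L-k-1}$ elements of $B_v$. The block $B_v$ is the union of $2^L$ blocks of depth $k(L+1)+L$. One of them, say $B'_v$, is disjoint from $Z_v$. Let $B_{v0}$ and $B_{v1}$ be the two halves of $B'_v$. The sets $Z_v$ are pairwise disjoint, and
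\begin{equation}\label{eq:order}
p(t)\prec p(t')\prec-p(t')\quad\text{if $t\in Z_v$, $t'\in Z_u$ and $u$ strictly extends $v$.}
\end{equation}
For $\xi\in\{0,1\}^L$ the block $B_\xi$ is a single point $s_\xi$. Put $a_\xi=p(s_\xi)$ and $A_v=\{a_\xi:\xi\text{ extends }v\}$.

\subsection*{The marginals}
For every $v$ with $|v|<L$ and every $b\in\{0,1\}$ fix a bijection between $Z_v$ and $\{s_\xi:\xi\text{ extends }vb\}$. Let $\mathcal E$ be the set of all pairs $(t,s)$ matched by one of these bijections, so that $|\mathcal E|=L2^L$. For $(t,s)\in\mathcal E$ define $h(t,s)\in\R^2$ by
\begin{equation}\label{eq:h}
p(t)=(1-\eps)p(s)+\eps h(t,s),
\end{equation}
and let $H$ be the set of these points. Set
\[
\sigma=\sum_{\xi\in\{0,1\}^L}\delta_{a_\xi}+\eps\sum_{(t,s)\in\mathcal E}\delta_{h(t,s)},\qquad \nu=\frac{\sigma+\sigma^-}{W},
\]
where $\sigma^-$ is the image of $\sigma$ under $y\mapsto-y$. Then $\nu$ is a probability measure with at most $(L+1)2^{L+1}$ atoms.

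Write $\xi|k$ for the first $k$ letters of $\xi\in\{0,1\}^L$. The set $Z(\xi)=\bigcup_{k<L}Z_{\xi|k}$ has $2^L-1$ elements, and we define
\[
\mu_\xi=\frac1W\Big(\big(2+\tfrac2L\big)\delta_0+\sum_{t\in Z(\xi)}\big(\delta_{p(t)}+\delta_{-p(t)}\big)\Big).
\]

\begin{lemma}\label{lem:feas}
For every $\xi\in\{0,1\}^L$ we have $\mu_\xi\le_c\nu$.
\end{lemma}

\begin{proof}
We multiply all masses by $W$. A point $t\in Z_{\xi|k}$ has two partners in $\mathcal E$. Let $s$ be the one whose word differs from $\xi$ in position $k+1$, and split the unit mass at $p(t)$ according to \eqref{eq:h}. Different $t\in Z(\xi)$ use different $s$, so these rows sum to at most $\sigma$. For the points $-p(t)$ we use the reflected rows. What remains of $\sigma+\sigma^-$ is symmetric and has mass $2+2/L$. It is therefore an admissible row for the atom at $0$.
\end{proof}

For $t\in Z$ consider the affine function $\ell_t(y)=1+t^2+\varsigma\,(y^{(2)}-2ty^{(1)})$, where upper indices denote coordinates. It satisfies
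\begin{equation}\label{eq:ell}
\ell_t(p(s))=(s-t)^2,\qquad \eps\,\ell_t(h(t',s))=(t'-t)^2-(1-\eps)(s-t)^2.
\end{equation}
Thus $\ell_t\le\kappa^2/\eps<1$ on $\Supp(\sigma)$. Since $\ell_t(y)+\ell_t(-y)\ge2$, we get $\ell_t>1$ on $\Supp(\sigma^-)$, so the two supports are disjoint. Also $H\cap A_\emptyset=\emptyset$, because a line meets the parabola in at most two points. Consequently
\begin{equation}\label{eq:mass}
W\nu(\{a_\xi\})=1,\qquad W\nu(H)=\frac1L.
\end{equation}

The next lemma shows that the barycenter condition confines an atom to its own subtree and to the light atoms.

\begin{lemma}\label{lem:force}
Let $t\in Z_v$ and let $\pi$ be a probability measure on $\Supp(\nu)$ with barycenter $p(t)$. Then $\pi(A_v\cup H)\ge1-\eps$.
\end{lemma}

\begin{proof}
Let $\rho=\max_{s\in B_v}|s-t|\in(0,\kappa)$. If $a_\xi\notin A_v$, then $s_\xi\notin B_v$, and \eqref{eq:sep} gives $\ell_t(a_\xi)\ge\rho^2/\kappa^2$. The same bound holds on $\Supp(\sigma^-)$, where $\ell_t>1$. On $A_v$ we have $\ell_t\ge0$.

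We claim that $\ell_t\ge-\rho^2/\eps$ on $H$. Let $(t',s)\in\mathcal E$ with $t'\in Z_u$, so that $s\in B'_u$. We use \eqref{eq:ell} in three cases.
\begin{description}
\item[Case 1] $u$ extends or equals $v$. Then $s\in B_v$, hence $(s-t)^2\le\rho^2$ and the claim follows.
\item[Case 2] $v$ strictly extends $u$. The block $B'_u$ contains $s$ and $t$ but not $t'$. By \eqref{eq:sep} we have $|s-t|\le|t'-t|$, so $\ell_t(h(t',s))\ge0$.
\item[Case 3] Neither word extends the other. The block $B_u$ contains $t'$ and $s$ but not $t$. By \eqref{eq:sep} we have $|t'-s|\le\kappa|t-s|$. Hence $(t'-t)^2\ge(1-\kappa)^2(s-t)^2\ge(1-\eps)(s-t)^2$, and again $\ell_t(h(t',s))\ge0$.
\end{description}
Altogether
\[
0=\ell_t(p(t))=\int\ell_t\,d\pi\ge\frac{\rho^2}{\kappa^2}\big(1-\pi(A_v\cup H)\big)-\frac{\rho^2}\eps,
\]
which yields $1-\pi(A_v\cup H)\le\kappa^2/\eps\le\eps$.
\end{proof}

From now on $\xi$ is uniformly distributed on $\{0,1\}^L$, and $\Eop$ is the corresponding expectation.

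\begin{lemma}\label{lem:avg}
For every $t\in\bigcup_vZ_v$ let $\theta_t$ be a measure on $\Supp(\nu)$ with mass $f_t\ge0$ and $\int(y-p(t))\,\theta_t(dy)=0$. Put $\Theta_\xi=\sum_{t\in Z(\xi)}\theta_t$. Then
\[
\Eop\Big[\Theta_\xi(\{a_\xi\})+\tfrac12\Theta_\xi(H)\Big]\ge(1-\eps)\,\Eop\Big[\sum_{k=0}^{L-1}2^{k-L}\sum_{t\in Z_{\xi|k}}f_t\Big].
\]
\end{lemma}

\begin{proof}
Let $|v|=k<L$ and $t\in Z_v$. Given $\xi|k=v$, the point $a_\xi$ is uniformly distributed on the $2^{L-k}$ points of $A_v$. So the conditional expectation of $\theta_t(\{a_\xi\})+\frac12\theta_t(H)$ equals
\[
2^{k-L}\theta_t(A_v)+\tfrac12\theta_t(H)\ge2^{k-L}\theta_t(A_v\cup H)\ge2^{k-L}(1-\eps)f_t,
\]
where we used Lemma~\ref{lem:force}. Now sum over $t$, average over $v$ and sum over $k$.
\end{proof}

\begin{theorem}\label{theo:two}
For every total order $\prec$ on $\R^2\times(0,1]$ and every $L\ge2$ there is a probability measure $\nu$ on $\R^2$ with at most $(L+1)2^{L+1}$ atoms such that every randomized sequential algorithm following $\prec$ has expected overload at least $(L-1)/2$ on some $\mu\le_c\nu$.
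\end{theorem}

\begin{proof}
Consider first a deterministic algorithm and let $R_\xi$ be its overload on $\mu_\xi$. Let $t\in Z_v$. By \eqref{eq:order}, the atoms of $\mu_\xi$ which precede $(p(t),1/W)$ are the same for all $\xi$ extending $v$. Hence so is the row chosen for $p(t)$. Let $\theta_t$ be $W$ times this row.

We apply Lemma~\ref{lem:avg} with $f_t=1$. By \eqref{eq:mass} we have $\Theta_\xi(\{a_\xi\})\le R_\xi$ and $\Theta_\xi(H)\le R_\xi/L$. Since $|Z_{\xi|k}|=2^{L-k-1}$, we obtain
\[
\Big(1+\frac1{2L}\Big)\Eop[R_\xi]\ge(1-\eps)\frac L2.
\]
As $\eps\le1/(2L)$, this gives $\Eop[R_\xi]\ge(L-1)/2$. For a randomized algorithm we average this inequality over its random choice and then select the worst $\xi$. By Lemma~\ref{lem:feas} the measure $\mu_\xi$ is admissible.
\end{proof}

\section{Three Assets and the Mass that Can Be Transported}\label{sec:three}
Instead of tolerating an overload one may forbid it and leave some mass behind.

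\begin{definition}
A \emph{partial} sequential algorithm is defined like a sequential algorithm, except that the second condition in \eqref{eq:row} is relaxed to $\sum_iq_{j,i}\le\omega_j$ and that $\sum_jq_{j,i}\le\vartheta_i$ is required for all $i$. It \emph{transports} the mass $\sum_{j,i}q_{j,i}$.
\end{definition}

With one more asset we can give all levels of the tree the same weight. Almost all the mass is then left behind, although a complete martingale transport plan exists.

\begin{theorem}\label{theo:three}
For every $L\ge2$ there is a probability measure $\nu'$ on $\R^3$ with at most $(L+1)2^{L+1}+1$ atoms such that every randomized partial algorithm which works from left to right transports, for some $\mu'\le_c\nu'$, an expected mass of at most $(2+o(1))/L$. The term $o(1)$ depends only on $L$.
\end{theorem}

\begin{proof}
Take the construction of Section~\ref{sec:two} for an arbitrary order and write $\R^3=\R\times\R^2$. With $W'=L2^L+2+2/L>W$ define
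\begin{align*}
W'\nu'&=\delta_{-1}\otimes(W\nu)+(W'-W)\delta_{(0,0)},\\
W'\mu'_\xi&=\big(2+\tfrac2L\big)\delta_{(-1,0)}+\sum_{k=0}^{L-1}\sum_{t\in Z_{\xi|k}}2^k\big(\delta_{2^{-k}(-1,p(t))}+\delta_{2^{-k}(-1,-p(t))}\big).
\end{align*}
Both right-hand sides have mass $W'$. The mass $2^k$ at $2^{-k}(-1,\pm p(t))$ can be split into the mass $1$ at $(-1,\pm p(t))$ and the mass $2^k-1$ at the origin. Together with Lemma~\ref{lem:feas} this shows $\mu'_\xi\le_c\nu'$.

Consider a deterministic algorithm and let $t\in Z_v$ with $|v|=k$. The first coordinate $-2^{-k}$ increases with $k$. Therefore the row chosen for $2^{-k}(-1,p(t))$ is the same for all $\xi$ extending $v$. Multiply this row by $W'$. Let $m_t$ be its mass and let $\theta_t$ be its restriction to $\{-1\}\times\R^2$, regarded as a measure on $\R^2$.

By the martingale condition, $\theta_t$ has mass $f_t=2^{-k}m_t$ and satisfies $\int(y-p(t))\,\theta_t(dy)=0$. Since there is no overload, $\Theta_\xi\le W\nu$. Lemma~\ref{lem:avg} and \eqref{eq:mass} give
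\[
(1-\eps)2^{-L}\,\Eop\Big[\sum_{t\in Z(\xi)}m_t\Big]\le1+\frac1{2L}.
\]
By symmetry the same bound holds for the atoms at $2^{-k}(-1,-p(t))$. So the transported mass is on average at most
\[
\frac1{W'}\Big(2^{L+1}\,\frac{1+1/(2L)}{1-\eps}+2+\frac2L\Big)=\frac{2+o(1)}L.
\]
Randomized algorithms are treated as in Theorem~\ref{theo:two}.
\end{proof}

\section{A Lower Bound for Adaptive Orders}\label{sec:adapt}
In Section~\ref{sec:two} the measure $\nu$ was chosen after the order. We now construct measures against which every order fails, even if it is changed after each step.

Let $r\in\{2,3\}$ and $d=2r$. Let $n\ge r$ and $P\ge1$ be integers, put $C=n^d+2$, and let $e_d$ be the last unit vector. For $i\in\{1,\dots,n\}$ and for subsets $J\subset\{1,\dots,n\}$ with $r$ elements define
\[
a_i=(i,i^2,\dots,i^d)-Ce_d,\qquad b_i=a_i+e_d,\qquad x_J=\frac1r\Big(\sum_{i\in J}a_i+(r-1)e_d\Big).
\]
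All these points have a negative last coordinate. With $W=2n(2+P)$ let
\[
\nu=\frac1W\sum_{i=1}^n\big(2\delta_{a_i}+2\delta_{-a_i}+P\delta_{b_i}+P\delta_{-b_i}\big).
\]
This measure has $4n$ atoms. For a family $\mathcal F$ of exactly $P$ sets $J$ let
\[
\mu_{\mathcal F}=\frac1W\Big((W-2rP)\delta_0+r\sum_{J\in\mathcal F}(\delta_{x_J}+\delta_{-x_J})\Big).
\]
In the rest of this section all masses are multiplied by $W$. The next lemma uses the classical proof that the moment curve is neighborly, see \cite{G}.

\begin{lemma}\label{lem:moment}
\begin{enumerate}
\item Suppose that every $J\in\mathcal F$ has an \emph{owner} $i\in J$ and that no index owns more than two sets. Then $\mu_{\mathcal F}\le_c\nu$.
\item The points $x_J$ are distinct. Every measure on $\Supp(\nu)$ with mass $r$ and barycenter $x_J$ or $-x_J$ puts mass at least $1$ on $\{a_i,-a_i:i\in J\}$.
\end{enumerate}
\end{lemma}

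\begin{proof}
(1) If $i$ owns $J$, use the row $\delta_{a_i}+\sum_{k\in J\setminus\{i\}}\delta_{b_k}$ for $x_J$ and its reflection for $-x_J$. These rows sum to at most $W\nu$. The remainder is symmetric and serves as the row for $0$.

(2) Write $\prod_{k\in J}(t-k)^2=\sum_{l=0}^dc_lt^l$, so that $c_d=1$ and $c_0\ge0$. The affine function $\ell_J(y)=C+c_0+\sum_{l=1}^dc_ly^{(l)}$ satisfies
\[
\ell_J(a_i)=\prod_{k\in J}(i-k)^2\le n^d,\qquad \ell_J(b_i)=\ell_J(a_i)+1,\qquad \ell_J(y)+\ell_J(-y)\ge2C.
\]
Hence $\ell_J$ vanishes at $a_i$ for $i\in J$ and is at least $1$ at all other atoms of $\nu$. We have $\ell_J(x_J)=(r-1)/r$, whereas $\ell_J(x_{J'})\ge1$ for $J'\ne J$. So the points $x_J$ are distinct. A measure with mass $r$ and barycenter $x_J$ integrates $\ell_J$ to $r-1$. It therefore puts mass at most $r-1$ outside $\{a_i:i\in J\}$. The case $-x_J$ is symmetric.
\end{proof}

\subsection*{The game}
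We construct $\mathcal F$ while a given deterministic algorithm runs. Each set $J$ is \emph{open}, \emph{accepted} or \emph{rejected}, and only open sets change their status. The \emph{candidates} are the atom at $0$ and the atoms at $\pm x_J$ for $J$ open or accepted, as far as they have not been shown.

In each step we show the candidate which comes first in the current order of the algorithm. If it belongs to an open set, this set becomes accepted, and we say that it has been \emph{drawn}. Between steps we may accept or reject any open sets. As long as some set is open, another set is drawn after finitely many steps.

Suppose that in the end no set is open and the accepted sets form a family $\mathcal F$ of exactly $P$ sets. At every step the atom shown belongs to $\mu_{\mathcal F}$, and all unseen atoms of $\mu_{\mathcal F}$ are candidates. So the play, continued until no candidate is left, is the run of the algorithm on $\mu_{\mathcal F}$.

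The \emph{load} $\lambda_i$ is the mass sent to $\{a_i,-a_i\}$ so far. Loads never decrease, and the overload is at least $\max_i\lambda_i/4$. By Lemma~\ref{lem:moment}, the step in which $J$ is drawn raises $\sum_{i\in J}\lambda_i$ by at least $1$.

\begin{theorem}\label{theo:adapt}
There is a constant $c>0$ such that the following holds for all sufficiently large $M$.
\begin{enumerate}
\item There is a probability measure $\nu$ on $\R^6$ with at most $M$ atoms such that every deterministic sequential algorithm has overload at least $c\ln M$ on some $\mu\le_c\nu$.
\item The same is true on $\R^4$ with the bound $c\ln M/\ln\ln M$.
\end{enumerate}
\end{theorem}

\begin{proof}
We play in phases. A phase starts with disjoint index sets $S_1,\dots,S_r$ of a common size $m$ which have two properties. First, the open sets are exactly the \emph{transversals}, i.e.\ the sets with one element in each $S_\alpha$. Second, every accepted set has an owner outside $S_1\cup\dots\cup S_r$, and no index owns more than two sets. Initially $S_1,\dots,S_r$ partition $\{1,\dots,n\}$ and no set is accepted.

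We measure progress by
\[
\Lambda=\sum_{\alpha=1}^r\min_{i\in S_\alpha}\lambda_i.
\]
An index is \emph{touched} if it lies in a set drawn in the current phase. By $\Delta_i$ we denote the increase of $\lambda_i$ during the phase.

\medskip
(1) Let $r=3$, $n=3\cdot2^L$ and $P=2^{L-1}$. The size $m$ will always be a power of $2$, and at the start of a phase exactly $P-\lfloor m/2\rfloor$ sets will be accepted.

Let $m\ge4$. We let $k=m/4$ sets be drawn. After each draw we reject all open sets with two or more touched indices. Transversals of untouched indices remain open, so the phase can be completed.

Every drawn set contains two indices which were untouched before it was drawn. Fix such a pair for each drawn set. These pairs are disjoint. In each pair we make an index with the smaller value of $\Delta_i$ the owner. The sum of $\Delta_i$ over the touched indices is at least $k$. So its sum over the touched indices which are not owners is at least $k/2$. Hence some $S_\alpha$ contains a set $U$ of touched indices, none of them an owner, with $|U|\le k$ and $\sum_{i\in U}\Delta_i\ge k/6$.

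There is an integer $\tau\ge1$ such that more than $k2^{-\tau}$ indices $i\in U$ satisfy $\Delta_i\ge\tau/12$. Otherwise we would have
\[
12\sum_{i\in U}\Delta_i<\sum_{i\in U}\big(1+\lfloor12\Delta_i\rfloor\big)\le k+\sum_{\tau\ge1}k2^{-\tau}=2k.
\]
Put $m'=\max\{1,k2^{-\tau}\}$. Replace $S_\alpha$ by $m'$ of these indices, and replace each of the other two sets by $m'$ of its untouched indices. A transversal of the new sets has only one touched index, so it is still open.

Each old set contains at least $m/2$ untouched indices outside the new sets. From these we form $m/4-\lfloor m'/2\rfloor$ disjoint transversals of the old sets. They are open. We accept them and give each an arbitrary owner. Finally we reject all open sets other than the transversals of the new sets. All requirements for a phase of size $m'$ now hold. Since $\log_2(m/m')\le\tau+2\le3\tau$, the quantity $\Lambda$ has increased by at least
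\[
\frac\tau{12}\ge\frac1{36}\log_2\frac m{m'}.
\]

When $m\le2$ we accept $\lfloor m/2\rfloor$ further open sets with arbitrary owners and reject the rest. Then exactly $P$ sets are accepted, $\mu_{\mathcal F}\le_c\nu$ by Lemma~\ref{lem:moment}, and $\Lambda\ge(L-1)/36$. So the overload is at least $\Lambda/12\ge(L-1)/432$. As $\nu$ has $12\cdot2^L$ atoms, the claim follows.

\medskip
(2) Let $r=2$ and let $K\ge1$ be an integer. Put $Q=1024K^3$, $n=2Q^{8K}$ and $P=\frac12\sum_{l=1}^{8K}Q^l$. The phases have the sizes $m=Q^{8K},Q^{8K-1},\dots,Q$.

In a phase of size $m$ we let $k=m/2$ pairs be drawn and regard them as the edges of a bipartite graph. An index is \emph{saturated} if it has degree $8K$ in this graph. After each draw we reject all open pairs which contain a saturated index or two touched indices. Pairs of untouched indices remain open. Every drawn pair contains an index which was untouched before. We fix one and call it the \emph{new} index of the pair. At the end of the phase there are two cases.
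\begin{description}
\item[Case 1] Some load is at least $K$. We let every drawn pair be owned by its new index. Fewer than $m/2$ pairs are missing to reach the number $P$. We accept that many disjoint open pairs of untouched indices with arbitrary owners, reject all other open pairs and stop.

\item[Case 2] All loads are smaller than $K$. The sum of $\Delta_i$ over the at most $2k$ touched indices is at least $k$. There are at most $k/(4K)$ saturated indices, and they contribute at most $k/4$. The indices with $\Delta_i<1/4$ contribute at most $k/2$. So at least $k/(4K)$ touched indices are unsaturated and have $\Delta_i\ge1/4$. At least $m/(16K)$ of them lie on one side, say in $S_1$.

Each of these has a common neighbor with fewer than $64K^2$ others. Choosing greedily, we find a set $S'_1$ of $m/Q$ of them in which no two have a common neighbor. Let $S'_2$ consist of $m/Q$ untouched indices of $S_2$. All transversals of $S'_1,S'_2$ are open, and we reject the other open pairs.

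A drawn pair is owned by its new index, unless this index lies in $S'_1$. In that case it is owned by its other index. Then no owner lies in $S'_1\cup S'_2$. Every index owns at most one pair of each kind. So the next phase can start, and $\Lambda$ has increased by at least $1/4$.
\end{description}
If Case 2 occurred in all $8K$ phases, we would have $\Lambda\ge2K$ with all loads smaller than $K$, which is impossible. Hence the game ends in Case 1. Then $\mu_{\mathcal F}\le_c\nu$ by Lemma~\ref{lem:moment}, and the overload is at least $K/4$. The measure $\nu$ has $8(1024K^3)^{8K}$ atoms, so $K$ can be taken of order $\ln M/\ln\ln M$.
\end{proof}

\section{An Algorithm with Logarithmic Overload}\label{sec:algo}
We now adapt the potential method of \cite{AAFPW}. Let $M\ge2$ and $\beta=\ln M/(1+\ln M)$, and let the atoms be shown in any order.

\medskip\noindent\textbf{Algorithm:} Start with $z_{0,i}=0$ for all $i$. In step $j$ choose, among the rows satisfying \eqref{eq:row}, the row $q_j$ which minimizes
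\[
\Phi_j=\sum_{i=1}^M\exp(\beta z_{j,i}),\qquad\text{where } z_{j,i}=z_{j-1,i}+\frac{q_{j,i}}{\vartheta_i}.
\]

\begin{theorem}\label{theo:upper}
In every dimension, for every order and for all $\mu\le_c\nu$, this algorithm has overload at most
\[
R_M=\ln M+\ln(1+\ln M)+2.
\]
Dividing its rows by $R_M$ gives a partial algorithm which transports the mass $1/R_M$.
\end{theorem}

\begin{proof}
Let $q^*$ be a martingale transport plan. The rows satisfying \eqref{eq:row} form a compact convex set which contains $q^*_j$, so the algorithm is well defined. We use the convexity of the exponential function, then the first order condition at the minimizer $q_j$, and then $z_{j,i}\le z_{N,i}$. This gives
\[
\Phi_j-\Phi_{j-1}\le\beta\sum_ie^{\beta z_{j,i}}\frac{q_{j,i}}{\vartheta_i}\le\beta\sum_ie^{\beta z_{j,i}}\frac{q^*_{j,i}}{\vartheta_i}\le\beta\sum_ie^{\beta z_{N,i}}\frac{q^*_{j,i}}{\vartheta_i}.
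\]
Since $\Phi_0=M$ and $\sum_jq^*_{j,i}=\vartheta_i$, summation over $j$ yields $\Phi_N-M\le\beta\Phi_N$. Thus $e^{\beta R}\le\Phi_N\le M(1+\ln M)$, and
\[
R\le\Big(1+\frac1{\ln M}\Big)\big(\ln M+\ln(1+\ln M)\big)\le R_M.
\]
The second statement is immediate.
\end{proof}

\begin{corollary}
Consider the worst case over all discrete $\mu\le_c\nu$ on $\R^d$ where $\nu$ has at most $M$ atoms, and let $M\to\infty$.
\begin{enumerate}
\item Let $d\ge2$ and fix an order $\prec$. The best overload of algorithms following $\prec$ lies between $(\frac12-o(1))\log_2M$ and $(1+o(1))\ln M$.
\item Let $d\ge3$. The best transported mass of partial algorithms working from left to right lies between $(1-o(1))/\ln M$ and $(2+o(1))/\log_2M$.
\item Let $d\ge6$. The best overload of all deterministic sequential algorithms is of exact order $\ln M$.
\end{enumerate}
Statements (1) and (2) also hold in expectation for randomized algorithms.
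\end{corollary}

\begin{proof}
The largest $L$ with $(L+1)2^{L+1}<M$ satisfies $L=(1-o(1))\log_2M$. Now combine Theorems~\ref{theo:two}, \ref{theo:three} and \ref{theo:adapt} with Theorem~\ref{theo:upper}.
\end{proof}

\begin{remark}
In each construction the number of atoms of $\mu$ and the list of their masses are fixed in advance. So the lower bounds remain true if the algorithm is told these data. They do not cover randomly chosen orders. They also give no lower bound of constant size for the Wasserstein distance between $\nu$ and the second marginal which is produced.
\end{remark}

\section{An Example}
We finally show that for two assets no deterministic sequential algorithm is exact, however it chooses its order. Let $\nu$ be the uniform distribution on $\{-1,1\}^2$. A probability measure on these four points with barycenter $x$ has the form
\[
\pi(\{y\})=\tfrac14\big(1+x^{(1)}y^{(1)}+x^{(2)}y^{(2)}+\rho\,y^{(1)}y^{(2)}\big),
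\]
where non-negativity means
\[
|x^{(1)}+x^{(2)}|-1\le\rho\le1-|x^{(1)}-x^{(2)}|.
\]
Consider the eight points
\[
V_+=\big\{\pm(\tfrac56,\tfrac12),\ \pm(\tfrac12,\tfrac56)\big\},\qquad V_-=\big\{\pm(\tfrac56,-\tfrac12),\ \pm(\tfrac12,-\tfrac56)\big\}.
\]
The admissible values are $\rho\in[\frac13,\frac23]$ on $V_+$ and $\rho\in[-\frac23,-\frac13]$ on $V_-$.

Let $\mu$ be uniform on the six points which remain after one pair $\{x,-x\}$ is deleted. If $\bar\rho$ is the average of the six chosen values, the second marginal gives $y$ the mass $\frac14(1+\bar\rho\,y^{(1)}y^{(2)})$. So the overload is $1+|\bar\rho|$.

If the pair is deleted from $V_-$, the lower endpoints of the six intervals sum to $4\cdot\frac13-2\cdot\frac23=0$. If it is deleted from $V_+$, the upper endpoints sum to $0$. In both cases $\mu\le_c\nu$.

Now take any deterministic sequential algorithm. Among the eight points, each with mass $\frac16$, let $x$ come first in its initial order. By symmetry we may assume $x\in V_+$. The algorithm chooses the same value $\rho$ at $x$ for each of our measures $\mu$ which charges $x$.
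\begin{description}
\item[Case 1] $\rho\ge\frac12$. Delete a pair from $V_-$. Then $\rho$ exceeds its lower endpoint by at least $\frac16$, so $\bar\rho\ge\frac1{36}$.
\item[Case 2] $\rho<\frac12$. Delete the pair of $V_+$ which does not contain $x$. Then $\rho$ is more than $\frac16$ below its upper endpoint, so $\bar\rho<-\frac1{36}$.
\end{description}
In both cases the overload is at least $37/36$.

\noindent{\small Correction to the entry \cite{AAFPW}: it should read \emph{J. ACM} 44 (1997), 486--504.}
\end{document}
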